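\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{\mathcal{D}}
\def\e{\epsilon}
\def\Prob{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\tO{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Gaussian Utilities on Large Alphabets Select Sparse, Maximally Loose Extreme Points of the Local Differential Privacy Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holohan, Leith and Mason characterised the extreme points of the polytope of $n\times n$ locally $\e$-differentially private mechanisms that have $1$, $2$ or $n$ non-zero columns. They also showed that an extreme point with $k\ge2$ non-zero columns has at most $n-k$ loose entries, that is, entries involved in no tight privacy constraint. We fix $\e>0$, let $n\to\infty$, and maximise a linear utility with independent standard normal coefficients. We prove that, outside an event whose probability is smaller than any power of $1/n$, the optimal mechanism has $k=(c_\e+o(1))\sqrt{n\ln n}$ non-zero columns and exactly $n-k$ loose entries. The constant $c_\e$ is explicit. Thus the bound on loose entries is attained for all but a vanishing fraction of utility directions, and the previously characterised extreme points are optimal for only a vanishing fraction.
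\end{abstract}

\section{Introduction}

A survey can protect its respondents by asking each of them to randomise their own answer. This idea goes back to Warner \cite{War}, and its modern form is the local model \cite{DJW} of differential privacy \cite{Dwo}. When true and reported answers both lie in $\{1,\dots,n\}$, the randomisation is a stochastic matrix $A$, in which $a_{ij}$ is the chance that answer $i$ is reported as $j$. It is locally $\e$-differentially private if any two entries of a column are within a factor $e^\e$ of each other. These matrices form a polytope $\D$. A designer who gives each pair $(i,j)$ a score $g_{ij}$ will maximise $\sum g_{ij}a_{ij}$ over $\D$, and so arrive at an extreme point.

Holohan, Leith and Mason \cite{HLM} sorted the extreme points by their set $\gamma(A)$ of non-zero columns and their set $\lambda(A)$ of \emph{loose} entries, those on which no privacy constraint is tight. They characterised the extreme points with $1$, $2$ or $n$ non-zero columns and those without loose entries, and they singled out the case of $n$ non-zero columns as the one most likely to occur in practice. For every extreme point with $|\gamma(A)|\ge2$ they proved
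\begin{equation}\label{eq:hlm}
|\lambda(A)|\le n-|\gamma(A)|.
\end{equation}
They also found a $5\times5$ extreme point with one loose entry. Repeating its last row and adding zero columns gives equality in \eqref{eq:hlm} for every $n\ge5$. Such examples leave room for the hope that loose entries are exceptional: for most utilities, \eqref{eq:hlm} might be improvable, or the optimum might even lie in one of the characterised families.

We show that neither is the case. Fix $\e>0$ and let the $g_{ij}$ be independent standard normal variables, so that the direction of the utility is uniformly distributed. With probability $1-O(n^{-K})$ for every $K$, the optimal mechanism satisfies
$$|\gamma(A)|=(c_\e+o(1))\sqrt{n\ln n}\qquad\text{and}\qquad|\lambda(A)|=n-|\gamma(A)|,$$
where $c_\e>0$ is given by \eqref{eq:const} below. The second statement is an exact equality.

Earlier structural results on optimal mechanisms concern fixed utilities. Kairouz, Oh and Viswanath \cite{KOV} proved that staircase mechanisms, whose columns take two values, are optimal when the utility sums a sublinear function over the columns. Nam, Park and Lee \cite{NPL} treat general decision problems through the Blackwell order. Optimal mechanisms for hypothesis testing are studied in \cite{PAJL,Ravi}; in particular, Ravi \cite{Ravi} reads the shape of the columns from a dual solution, as we do in Lemma~\ref{lm:cert}. Unused outputs are known to occur for particular utilities, such as reporting the true answer under a non-uniform prior \cite{GGKMZ}. Random objectives have been used to explore the tristochastic polytope numerically \cite{LLT}, and Jonasson \cite{Jon} showed that optimal strategies in a Gaussian matrix game have support of linear size. We know of no earlier result on random utilities over $\D$.

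The count of columns comes from linearising the optimality conditions. The count of loose entries is an arithmetic question, because a row can avoid a loose entry only if a subset of the column minima has a prescribed sum. For this we adapt the Fourier method of Hal\'asz \cite{Hal} and the random subspace argument of Kahn, Koml\'os and Szemer\'edi \cite{KKS} (see also \cite{TV}). We combine them with an isolation argument in the spirit of \cite{MVV} and a change of measure that decouples one row from the rest.

Section~\ref{sc:back} fixes notation and recalls the results we use. Section~\ref{sc:prelim} contains the optimality conditions and some probabilistic estimates. The two main theorems are proved in Section~\ref{sc:main}. Section~\ref{sc:disc} discusses their consequences, and Section~\ref{sc:conc} concludes.

\section{Notation and Background}\label{sc:back}

Throughout, $\e>0$ is fixed, $\beta=e^\e-1$, and $n$ is sufficiently large. Positive constants $c,C$ and implied constants may depend on $\e$, and each $o(1)$ is bounded by a deterministic sequence tending to $0$. We write $x=\tO(y)$ if $|x|\le y(\ln n)^C$. An event holds with \emph{overwhelming probability} if it fails with probability $O(n^{-K})$ for every fixed $K$. The Euclidean norm is $\|\cdot\|$, the standard inner product of vectors or matrices is $\ip{\cdot}{\cdot}$, and $x_+=\max(x,0)$.

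\subsection{The polytope}

The local differential privacy polytope is
$$\D=\Bigl\{A\in\R^{n\times n}:\ \sum_ja_{ij}=1,\quad 0\le a_{ij}\le e^\e a_{lj}\quad\text{for all }i,j,l\Bigr\}.$$
For $A\in\D$, the vector $m$ of \emph{column minima} is given by $m_j=\min_ia_{ij}$. Thus $m_j\le a_{ij}\le e^\e m_j$ and $e^{-\e}\le\|m\|_1\le1$.

\begin{definition}[\cite{HLM}]
For $A\in\D$, let $\gamma(A)=\{j:m_j>0\}$ and
$$\lambda(A)=\bigl\{(i,j):a_{ij}\notin\{e^\e\min_la_{lj},\,e^{-\e}\max_la_{lj}\}\bigr\}.$$
The entries indexed by $\lambda(A)$ are called loose.
\end{definition}

If a non-zero column contains both $m_j$ and $e^\e m_j$, then its loose entries are those strictly between these two values. We call a row \emph{tight} if it has no loose entry. The only result of \cite{HLM} used in proving our theorems is \eqref{eq:hlm}.

\subsection{Random utilities}

Let $g$ be a standard normal variable, with density $\varphi$, and put
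$$\psi(x)=x+\beta x_+=\max(x,e^\e x).$$
Let $z$ be the unique solution of $\E\psi(g-z)=0$, and define
\begin{equation}\label{eq:const}
p=\Prob(g>z),\qquad\sigma^2=\E\psi(g-z)^2,\qquad\kappa=\frac{\beta p(1-p)}{\varphi(z)},\qquad c_\e=\frac{\kappa}{\sigma}.
\end{equation}

Let $G$ be an $n\times n$ matrix of independent copies of $g$. Almost surely $\ip{G}{\cdot}$ has a unique maximiser on $\D$, and it is an extreme point. It is convenient to put $h=g-z$ and to work with $H=(h_{ij})=(g_{ij}-z)$, which has the same maximiser. Define
$$T(u)=\Prob(h>u),\qquad R(u)=\int_0^u(p-T(x))\,dx.$$
Differentiation shows that $\E\psi(h-u)=-(1+\beta p)u+\beta R(u)$. For all real $u$ we have
\begin{equation}\label{eq:taylor}
\begin{gathered}
|p-T(u)-\varphi(z)u|\le Cu^2,\qquad c\min(|u|,1)\le|p-T(u)|\le|u|,\\
R(u)\ge c\min(u^2,|u|).
\end{gathered}
\end{equation}

\subsection{Probabilistic tools}

We use symmetrisation, nets, and the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms \cite{Ver}. We also need two facts about densities. The first is a special case of Richter's local limit theorem \cite{Ric}; see also \cite{Pet}.

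\begin{theorem}\label{th:llt}
Let $Y_1,Y_2,\dots$ be independent copies of a fixed random variable with mean $0$, variance $1$, a bounded density, and $\E e^{c|Y_1|}<\infty$ for some $c>0$. Uniformly for $|x|\le(\ln N)^2$, the density of $N^{-1/2}\sum_{i\le N}Y_i$ is
$$\varphi(x)\bigl(1+O((1+|x|)^3N^{-1/2})\bigr).$$
\end{theorem}

The second combines results of Rogozin and Ball; see \cite{RV}.

\begin{theorem}\label{th:dens}
A sum of $N$ independent random variables, each with density at most $C$, has density at most $C\sqrt{2/N}$.
\end{theorem}

\section{Preliminary results}\label{sc:prelim}

\subsection{Certificates of optimality}

In this subsection $H$ may be any real matrix. For $y\in\R^n$ put
$$S_j(y)=\sum_i\psi(h_{ij}-y_i),\qquad X_j=S_j(0).$$

\begin{definition}
Let $A\in\D$ have column minima $m$. A vector $y\in\R^n$ is a certificate for $A$ if
\begin{itemize}
\item[(C1)] $S_j(y)\le0$ for all $j$, with equality for $j\in\gamma(A)$;
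\item[(C2)] $a_{ij}=e^\e m_j$ whenever $h_{ij}>y_i$, and $a_{ij}=m_j$ whenever $h_{ij}<y_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lm:cert}
A matrix $A\in\D$ maximises $\ip{H}{\cdot}$ if and only if it has a certificate. Every certificate minimises $\sum_iy_i$ subject to $S_j(y)\le0$ for all $j$.
\end{lemma}

\begin{proof}
The admissible columns form the polyhedral cone $\bigcup_{x\ge0}[x,e^\e x]^n$, whose polar is $\{v:\sum_i\psi(v_i)\le0\}$. The stated minimisation is therefore the dual linear program. For $A\in\D$ and dual feasible $y$,
$$\ip{H}{A}=\sum_iy_i+\sum_{i,j}a_{ij}(h_{ij}-y_i)\le\sum_iy_i+\sum_jm_jS_j(y)\le\sum_iy_i.$$
The first inequality is an equality exactly when (C2) holds, and the second exactly when (C1) holds. Strong duality completes the proof.
\end{proof}

The \emph{pattern} of row $i$ at level $u$ is the vector $b_i(u)\in\{1,e^\e\}^n$ with $j$th coordinate $1+\beta\mathbf{1}[h_{ij}>u]$. We write $b_i(u-)$ for its left limit. The next lemma says that $y_i$ is a weighted quantile of row $i$.

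\begin{lemma}\label{lm:quant}
Every certificate $y$ has $\|y\|_\infty\le\max|h_{ij}|$, and $u=y_i$ satisfies
\begin{equation}\label{eq:quant}
\ip{b_i(u)}{m}\le1\le\ip{b_i(u-)}{m}.
\end{equation}
For any $m\ge0$, the solutions $u$ of \eqref{eq:quant} form an interval, possibly empty. On its interior $\ip{b_i(u)}{m}=1$, and the coordinates of $b_i(u)$ in the support of $m$ are constant.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:quant} follows from (C2), since row $i$ of $A$ sums to $1$. The function $u\mapsto\ip{b_i(u)}{m}$ is a non-increasing step function that drops at each $h_{ij}$ with $m_j>0$. This gives the claims about the interval.

If $y_i>\max_jh_{ij}$, then row $i$ of $A$ equals $m$, and hence so does every row. For $j\in\gamma(A)$, (C2) then gives $h_{lj}\le y_l$ for all $l$, strictly for $l=i$. So $S_j(y)<0$, contrary to (C1). If $y_i<\min_jh_{ij}$, then every row equals $e^\e m$, contrary to the definition of $m$.
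\end{proof}

\subsection{Uniform estimates}

We return to the random matrix $H$. Put $\xi_{ij}(u)=\mathbf{1}[h_{ij}>u]-T(u)$, write $\xi_i(u)$ for the vector $(\xi_{ij}(u))_j$, and let $\Xi=(\xi_{ij}(0))$.

\begin{lemma}\label{lm:basic}
With overwhelming probability, for all $i,j$ and all $|u|\le\ln n$, we have $|h_{ij}|\le\ln n$, and each of
$$|X_j|,\qquad\Bigl|\sum_l\xi_{lj}(0)\Bigr|,\qquad\Bigl|\sum_l\bigl(\psi(h_{il}-u)-\E\psi(h-u)\bigr)\Bigr|$$
is at most $\sqrt n\ln n$.
\end{lemma}

\begin{proof}
Each sum has $n$ independent, centred, uniformly sub-Gaussian terms. It therefore exceeds $\frac12\sqrt n\ln n$ in modulus with probability at most $2e^{-c\ln^2n}$, and the same bound applies to $\Prob(|h_{ij}|>\ln n)$. Take a union bound, with $u$ in a grid of mesh $1/n$, and use the fact that $\psi$ is Lipschitz.
\end{proof}

Let $s=\lceil\sqrt n\rceil$, and let $\mathcal V$ be the convex hull of the unit vectors with at most $s$ non-zero coordinates. For every probability vector $w$,
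\begin{equation}\label{eq:block}
w/(\|w\|+n^{-1/4})\in\mathcal V.
\end{equation}
This is the usual block decomposition from compressed sensing. Sort the coordinates in decreasing order and cut them into blocks of $s$. Each block after the first has norm at most $s^{-1/2}$ times the sum of the preceding block, so the norms of the blocks total at most $\|w\|+s^{-1/2}$.

\begin{lemma}\label{lm:unif}
For a fixed unit vector $v$, the variable $M_i(v)=\sup_u|\ip{\xi_i(u)}{v}|$ is sub-Gaussian with an absolute constant. Moreover, with overwhelming probability, for all $v,v'\in\mathcal V$ and all sets $I$ of rows,
\begin{itemize}
\item[(a)] $\ip{\Xi v}{\Xi v'}=p(1-p)n\ip{v}{v'}+\tO(n^{3/4})$;
\item[(b)] $\sum_{i\in I}M_i(v)^2=\tO(|I|+\sqrt n)$;
\item[(c)] $\sum_iM_i'(v)^2=\tO(n^{5/6})$, where $M_i'(v)=\sup_{|u|\le n^{-1/6}}|\ip{\xi_i(u)-\xi_i(0)}{v}|$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a unit vector $v$. Symmetrise with independent random signs and list the indices $j$ in the order of the $h_{ij}$. The supremum over $u$ becomes a maximum of partial sums of the terms $\pm v_j$, so Doob's inequality gives $\E M_i(v)^2\le16$. For $M'_i(v)$, only indices with $|h_{ij}|\le n^{-1/6}$ contribute, and the same argument gives $\E M'_i(v)^2\le Cn^{-1/6}$. Changing $h_{ij}$ changes $M_i(v)$ by at most $|v_j|$, so $M_i(v)$ is sub-Gaussian by McDiarmid's inequality. The same then holds for $M_i'(v)\le2M_i(v)$ and for $(\Xi v)_i$.

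The rows are independent. By Bernstein's inequality, each of the following fails with probability at most $2e^{-x}$:
\begin{gather*}
\bigl|\|\Xi v\|^2-p(1-p)n\bigr|\le C(\sqrt{nx}+x),\qquad\sum_{i\in I}M_i(v)^2\le C(|I|+x),\\
\sum_iM'_i(v)^2\le C(n^{5/6}+\sqrt{nx}+x).
\end{gather*}
Choose a $\frac14$-net in the unit sphere of each coordinate subspace of dimension $2s$, with $e^{O(\sqrt n\ln n)}$ points in all. Take $x=\sqrt n\ln^2n$ in the first and third bounds and $x=(|I|+\sqrt n)\ln^2n$ in the second. A union bound then covers all net points and all $I$.

The error in (a) is a symmetric bilinear form, and the sums in (b) and (c) are squares of seminorms. The bounds therefore pass from the nets to the spheres, at the cost of a constant factor, and then to $\mathcal V$ by convexity.
\end{proof}

\subsection{Subset sums}

Put $\mu=n^{-1/5}$. Let $Y\in\R^n$ have independent coordinates, each equal to $0$ with probability $1-\mu$ and to $\pm1$ with probability $\mu/2$ each.

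\begin{definition}
For $m\in\R^n$, let $\rho(m)=\Prob(\ip{Y}{m}=0)$. We call $m$ structured if $\rho(m)\ge\rho_0$, where $\rho_0=\exp(-n^{1/20})$, and unstructured otherwise.
\end{definition}

The following comparison is a form of Hal\'asz's argument \cite{Hal}, as used in \cite{KKS,TV}. We include a proof of the version we need.

\begin{lemma}\label{lm:hal}
Fix $a\in(0,\frac12]$. Let $m$ have $k\ge1$ non-zero coordinates, and let the $B_j$ be independent Bernoulli variables with means in $[a,1-a]$. Then, with $C$ depending only on $a$,
$$\sup_x\Prob\Bigl(\sum_jm_jB_j=x\Bigr)\le C\sqrt\mu\,\rho(m)+e^{-2\mu k}.$$
\end{lemma}

\begin{proof}
Identify the additive group generated by the $m_j$ with some $\mathbb Z^D$. On the torus $(\R/\mathbb Z)^D$ put $F(\chi)=\sum_j\sin^2(\pi m_j\cdot\chi)$. The function $\sqrt F$ is subadditive, and $F$ has mean $k/2$. By Fourier inversion, the supremum in the lemma is at most $\int e^{-aF}$, while
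$$\rho(m)=\int\prod_j\bigl(1-2\mu\sin^2(\pi m_j\cdot\chi)\bigr)\,d\chi\ge\int e^{-4\mu F}.$$

Let $r=\lfloor\sqrt{a/(4\mu)}\rfloor$ and $L_x=\{F\le x\}$. The $r$-fold sumset of $L_x$ lies in $L_{r^2x}$, which has measure less than $1$ when $r^2x<k/2$. Kneser's inequality \cite{Kne} states that $|L+L'|\ge\min(1,|L|+|L'|)$ for non-empty compact subsets of a torus. Hence $|L_x|\le|L_{r^2x}|/r$ for these $x$, and
$$\int e^{-aF}=\int_0^\infty ae^{-ax}|L_x|\,dx\le\frac1r\int e^{-aF/r^2}+e^{-ak/(2r^2)}.$$
Since $a/r^2\ge4\mu$, the right side is at most $\rho(m)/r+e^{-2\mu k}$.
\end{proof}

\section{The optimal extreme point}\label{sc:main}

From now on, $A$ is the maximiser of $\ip{G}{\cdot}$ on $\D$, $m$ is its vector of column minima, and $w=m/\|m\|_1$. We define $q\in[0,1]$ by $\|m\|_1(1+\beta q)=1$.

\subsection{The non-zero columns}

We first show that the weight $w_j$ is essentially the amount by which the column score $X_j$ exceeds a common threshold.

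\begin{lemma}\label{lm:water}
With overwhelming probability, $\|w\|=\tO(n^{-1/4})$, $q=p+o(1)$, and there are $\tau\in\R$ and $\zeta\in\R^n$ such that
$$\kappa nw_j=(X_j-\tau+\zeta_j)_+\ \text{ for all }j,\qquad\sup_{v\in\mathcal V}|\ip{\zeta}{v}|=\tO(n^{2/3}).$$
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lm:basic} and~\ref{lm:unif}, and let $y$ be a certificate. Lemma~\ref{lm:quant} gives $\|y\|_\infty\le\ln n$.

\emph{Step 1: the certificate is small.} The constant vector with entries $\max_j|X_j|/n$ is dual feasible, because $\psi$ has slope at least $1$. So $\sum y_i\le\sqrt n\ln n$. Averaging the inequalities $S_j(y)\le0$ over $j$ and using Lemma~\ref{lm:basic} gives
$$-(1+\beta p)\sum_iy_i+\beta\sum_iR(y_i)\le\sqrt n\ln n.$$
Together with \eqref{eq:taylor}, these two bounds yield
\begin{equation}\label{eq:apriori}
\sum_iy_i=\tO(\sqrt n),\qquad\|y\|^2=\tO(\sqrt n).
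\end{equation}
Hence $I=\{i:|y_i|\ge n^{-1/6}\}$ has size $\tO(n^{5/6})$. Put $D_i(v)=2M_i(v)$ for $i\in I$ and $D_i(v)=M_i'(v)$ otherwise. Then $D_i(v)$ bounds $|\ip{\xi_i(u)-\xi_i(0)}{v}|$ on an open interval containing $0$ and $y_i$. By Lemma~\ref{lm:unif}(b) and (c),
\begin{equation}\label{eq:D}
\|D(v)\|=\tO(n^{5/12})\qquad(v\in\mathcal V).
\end{equation}

\emph{Step 2: the row equations.} Inequality \eqref{eq:quant} can be rewritten as
\begin{equation}\label{eq:row}
\ip{\xi_i(y_i)}{w}\le q-T(y_i)\le\ip{\xi_i(y_i-)}{w}.
\end{equation}
Thus $q-T(y_i)=(\Xi w)_i+r_i$ with $|r_i|\le D_i(w)$. Put $\omega=\|w\|+n^{-1/4}$. By \eqref{eq:block} and \eqref{eq:D}, $\|r\|=\tO(n^{5/12}\omega)$.

Now sum over $i$. The sum of the $(\Xi w)_i$ is $\tO(\sqrt n)$ by Lemma~\ref{lm:basic}. So is the sum of the $p-T(y_i)$, by \eqref{eq:taylor} and \eqref{eq:apriori}. It follows that $\sqrt n\,(q-p)=\tO(n^{5/12}\omega)$. Writing $x_i=p-T(y_i)$, we obtain
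$$\|x-\Xi w\|=\tO(n^{5/12}\omega).$$
Since $\|x\|\le\|y\|$, Lemma~\ref{lm:unif}(a) gives $n\|w\|^2=\tO(\sqrt n+n^{5/6}\omega^2)$. Therefore $\omega=\tO(n^{-1/4})$, $q-p=\tO(n^{-1/3})$ and $\|x-\Xi w\|=\tO(n^{1/6})$.

The restriction of $\Xi w$ to $I$ has norm $\tO(n^{1/6})$ by Lemma~\ref{lm:unif}(b). The same then holds for the restriction of $x$, and by \eqref{eq:taylor} for that of $y$. Outside $I$ we have $|x_i-\varphi(z)y_i|\le Cn^{-1/6}|y_i|$. Altogether,
\begin{equation}\label{eq:lin}
\|\varphi(z)y-\Xi w\|=\tO(n^{1/6}).
\end{equation}

\emph{Step 3: the column equations.} Integrating the derivative of $\psi$ gives
$$S_j(y)=X_j-\tau-\beta\sum_i\int_0^{y_i}\xi_{ij}(u)\,du,\qquad\tau=\sum_i\int_0^{y_i}(1+\beta T(u))\,du.$$
Let $v\in\mathcal V$, and note that $\|\Xi v\|=O(\sqrt n)$. Using \eqref{eq:apriori} and \eqref{eq:D}, then \eqref{eq:lin}, and then Lemma~\ref{lm:unif}(a), we find
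\begin{align*}
\beta\sum_i\int_0^{y_i}\ip{\xi_i(u)}{v}\,du&=\beta\ip{y}{\Xi v}+\tO(n^{2/3})\\
&=\frac{\beta}{\varphi(z)}\ip{\Xi w}{\Xi v}+\tO(n^{2/3})=\kappa n\ip{w}{v}+\tO(n^{2/3}).
\end{align*}
So $S_j(y)=X_j-\tau+\zeta_j-\kappa nw_j$, where $\zeta$ satisfies the stated bound. By (C1), this is zero when $w_j>0$ and non-positive when $w_j=0$. The formula for $w_j$ follows.
\end{proof}

This leads to our first main result. Its last two assertions will be needed when we count loose entries.

\begin{theorem}[Non-zero columns]\label{th:cols}
Fix $\e>0$, let $G$ have independent standard normal entries, and let $A$ maximise $\ip{G}{\cdot}$ on $\D$. With overwhelming probability,
$$|\gamma(A)|=(c_\e+o(1))\sqrt{n\ln n}.$$
Furthermore, the average of $X_j$ over $j\in\gamma(A)$ is at least $(\sigma-o(1))\sqrt{n\ln n}$, and every certificate has $\|y\|_\infty<1$.
\end{theorem}

\begin{proof}
Let $t$ solve $\E(g-t)_+=c_\e/\sqrt n$. From the asymptotics $\Prob(g>t)\sim\varphi(t)/t$ and $\E(g-t)_+\sim\varphi(t)/t^2$ we get
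$$t\sim\sqrt{\ln n},\qquad n\Prob(g>t)\sim c_\e\sqrt{n\ln n}.$$
Put $\alpha=n^{-1/40}$. For integers $|a|\le3$, define
$$\tau_a=\sigma\sqrt n\,(t+a\alpha),\qquad w^{[a]}_j=\frac{(X_j-\tau_a)_+}{\kappa n},$$
and let $k_a$ be the number of non-zero coordinates of $w^{[a]}$.

The $X_j$ are independent, and Theorem~\ref{th:llt} applies to $X_j/(\sigma\sqrt n)$. Their sub-Gaussian tails allow us to truncate them at $\sqrt n\ln n$, after which $w_j^{[a]}=\tO(n^{-1/2})$. By Bernstein's inequality, with overwhelming probability $k_a$ and $\|w^{[a]}\|_1$ are within a factor $1+\tO(n^{-1/4})$ of $n\Prob(g>t+a\alpha)$ and $\E(g-t-a\alpha)_+/\E(g-t)_+$ respectively. Hence
\begin{equation}\label{eq:ka}
k_a=(c_\e+o(1))\sqrt{n\ln n},\qquad\|w^{[a]}\|_1=1-(a+o(1))t\alpha.
\end{equation}

Take $\tau$ and $\zeta$ from Lemma~\ref{lm:water}, and let $J_0=\{j:|\zeta_j|>n^{4/9}\}$. Any $s$ coordinates of $\zeta$ have sum of squares $\tO(n^{4/3})$, so $|J_0|=\tO(n^{4/9})$. The mass of $w$ on $J_0$ is at most $|J_0|^{1/2}\|w\|=\tO(n^{-1/36})$, and that of $w^{[a]}$ is $\tO(n^{-1/18})$. Both are $o(\alpha)$. Note also that $n^{4/9}=o(\alpha\sqrt n)$.

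If $\tau\ge\tau_2$, then $w\le w^{[1]}$ outside $J_0$, and \eqref{eq:ka} gives $\|w\|_1<1$. Similarly, $\tau\le\tau_{-2}$ gives $\|w\|_1>1$. Both are impossible, so
$$w_j^{[3]}\le w_j\le w_j^{[-3]}\qquad(j\notin J_0).$$
Thus $k_3-|J_0|\le|\gamma(A)|\le k_{-3}+|J_0|$, which proves the first assertion. The second follows because $X_j>\tau_{-3}$ on $\gamma(A)\setminus J_0$ and $|X_j|\le\sqrt n\ln n$ on $J_0$.

For the third, fix $i$ and put $v_j=(X_j-\psi(h_{ij})-\tau_0)_+/(\kappa n)$. Then $w^{[1]}\le v\le w^{[-1]}$, so $\|v-w\|_1=o(1)$ and $\|v\|^2\le\|v\|_1\|v\|_\infty=\tO(n^{-1/2})$. The vector $v$ is independent of row $i$. By the first statement of Lemma~\ref{lm:unif}, $M_i(v)\le\|v\|\ln n$ with overwhelming probability. Hence $M_i(w)\le M_i(v)+\|v-w\|_1=o(1)$ for all $i$ simultaneously. By \eqref{eq:row}, every certificate has $T(y_i)=q+o(1)=p+o(1)$, and so $y_i=o(1)$.
\end{proof}

\subsection{The column minima}

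Let $\mathcal G$ be the event that the conclusions of Lemmas~\ref{lm:basic} and~\ref{lm:water} and Theorem~\ref{th:cols} hold, and that each column of $H$ has at least $T(1)n/2$ entries above $1$ and at least one entry below $-1$. This event has overwhelming probability. On $\mathcal G$, (C2) shows that each non-zero column of $A$ contains both $m_j$ and $e^\e m_j$.

We now split the randomness into two parts. Put $h'_{ij}=\min(h_{ij},1)$, $H'=(h'_{ij})$ and $U_j=\sum_i(h_{ij}-1)_+$. For $\|y\|_\infty<1$,
\begin{equation}\label{eq:split}
S_j(y)=\sum_i\psi(h'_{ij}-y_i)+e^\e U_j.
\end{equation}
The patterns $b_i(u)$ with $|u|<1$ depend only on $H'$. Given $H'$, the $U_j$ are independent, and $U_j$ is a sum of independent identically distributed terms, one for each $i$ with $h'_{ij}=1$.

\begin{lemma}\label{lm:struct}
With overwhelming probability, $m$ is unstructured.
\end{lemma}

\begin{proof}
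Fix a set $J$ of $k$ columns, where $\sqrt n\le k\le\sqrt n\ln n$. Let $\mathcal E$ be the event that $\mathcal G$ holds, $\gamma(A)=J$ and $m$ is structured. We shall prove that
\begin{equation}\label{eq:goal}
\Prob(\mathcal E)\le n^{-(1/2+1/20-o(1))k}.
\end{equation}
Since $\binom nk\le n^{(1/2+o(1))k}$, summing over $J$ and $k$ then proves the lemma.

In this proof, vectors and patterns are restricted to the coordinates in $J$. Let $\mathcal M$ be the finite set of vectors $v$ that are column minima of extreme points of $\D$, are structured, have support $J$, and satisfy $\|v\|^2\le n^{-0.49}$. On $\mathcal E$ we have $m\in\mathcal M$, because $\|m\|\le\|w\|$.

\emph{Step 1: paying for the support.} Put $\theta=\sigma^{-1}\sqrt{(\ln n)/n}$. Let $\Q$ be the law obtained by reweighting each entry in the columns $J$ by $e^{\theta\psi(h_{ij})}/\E e^{\theta\psi(h)}$. We have $\ln\E e^{\theta\psi(h)}=\sigma^2\theta^2/2+O(\theta^3)$. On $\mathcal E$, Theorem~\ref{th:cols} gives $\theta\sum_{j\in J}X_j\ge(1-o(1))k\ln n$. Hence
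\begin{equation}\label{eq:tilt}
\Prob(\mathcal E)\le n^{-(1/2-o(1))k}\,\Q(\mathcal E).
\end{equation}
Under $\Q$ the entries in the columns $J$ are still independent and identically distributed. Their density is at most $C$ everywhere and at least $c$ on $[-2,2]$.

\emph{Step 2: one candidate.} For $v\in\mathcal M$, let $\Lambda_i(v)$ be the set of $u\in(-1,1)$ that satisfy \eqref{eq:quant} with $v$ in place of $m$. By Lemma~\ref{lm:quant}, this is an interval of length
$$\ell_i(v)=\bigl|\{u\in(-1,1):\ip{b_i(u)}{v}=1\}\bigr|.$$
If $\ell_i(v)>0$, row $i$ has a single pattern $b_i$ on the interior of $\Lambda_i(v)$, and $u\mapsto(\psi(h'_{ij}-u))_{j\in J}$ is affine there with derivative $-b_i$.

Suppose that $\mathcal E$ holds and $m=v$. By (C1) and \eqref{eq:split}, the vector $-e^\e(U_j)_{j\in J}$ lies in the Minkowski sum
$$\sum_i\bigl\{(\psi(h'_{ij}-u))_{j\in J}:u\in\Lambda_i(v)\bigr\}.$$
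This is a sum of segments, determined by $H'$ and $v$. Its volume is the sum of $|\det(\ell_i(v)b_i)_{i\in B}|$ over the sets $B$ of $k$ rows with positive lengths $\ell_i(v)$. By Hadamard's inequality the volume is at most $(e^\e\sqrt k)^kZ(v)$, where
$$Z(v)=\sum_B\prod_{i\in B}\ell_i(v)$$
and the sum is over those $B$ whose patterns are linearly independent. Given $H'$ with at least $T(1)n/2$ entries equal to $1$ in each column, Theorem~\ref{th:dens} bounds the density of $(U_j)_{j\in J}$ by $(C/\sqrt n)^k$. Therefore
\begin{equation}\label{eq:vol}
\Q(\mathcal E)\le\bigl(C\sqrt{k/n}\bigr)^k\sum_{v\in\mathcal M}\E_\Q Z(v).
\end{equation}

We next bound $\E_\Q\ell_i(v)=\int_{-1}^1\Q(\ip{b_i(u)}{v}=1)\,du$. The mean of $\ip{b_i(u)}{v}$ has derivative at most $-c$ on $(-1,1)$, because $\|v\|_1\ge e^{-\e}$. Outside an interval of length $O(n^{-1/5})$ it therefore differs from $1$ by at least $n^{-1/5}$, and Hoeffding's inequality bounds the integrand by $2\exp(-cn^{0.09})$. Inside that interval we apply Lemma~\ref{lm:hal}. Both exponentially small terms are negligible compared with $\rho_0/n$, and $\rho(v)\ge\rho_0$. So
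\begin{equation}\label{eq:ell}
\E_\Q\ell_i(v)\le Cn^{-1/5}\sqrt\mu\,\rho(v)=Cn^{-3/10}\rho(v).
\end{equation}

\emph{Step 3: summing over candidates.} Here we use the random subspaces of \cite{KKS}. Let $d=\lceil n^{2/5}\rceil$, and let $V\subseteq\R^J$ be the orthogonal complement of $k-d$ independent copies of $Y$. A copy of $Y$ lies in a given subspace of codimension at least $d$ with probability at most $(1-\mu)^d\le\rho_0/2$, since some $d$ of its coordinates are then determined by the others. Thus, for $v\in\mathcal M$, each successive copy is orthogonal to $v$ and outside the span of the earlier ones with conditional probability at least $\rho(v)/2$. Consequently
$$\Prob(v\in V,\ \dim V=d)\ge(\rho(v)/2)^{k-d}.$$
Averaging over $V$, we find a fixed $d$-dimensional subspace $V$ such that
\begin{equation}\label{eq:cont}
\sum_{v\in\mathcal M}\E_\Q Z(v)\le\sum_{v\in\mathcal M\cap V}\Bigl(\frac2{\rho(v)}\Bigr)^{k-d}\E_\Q Z(v).
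\end{equation}

For a set $B_0$ of $d$ rows, consider all ways of choosing one pattern $b_i$ from each row $i\in B_0$ so that the functionals $\ip{b_i}{\cdot}$ are independent on $V$. Each choice determines one $v\in V$ with $\ip{b_i}{v}=1$ for all $i\in B_0$. Let $\mathcal C(B_0)$ be the set of these vectors. It depends only on the rows in $B_0$, and $|\mathcal C(B_0)|\le(k+1)^d$ because a row has at most $k+1$ patterns.

Any $k$ independent patterns include $d$ that are independent on $V$. Since $\ell_i\le2$, it follows for $v\in\mathcal M\cap V$ that
$$Z(v)\le\sum_{|B|=k}\ \sum_{B_0\subseteq B,\,|B_0|=d}2^d\,\mathbf{1}[v\in\mathcal C(B_0)]\prod_{i\in B\setminus B_0}\ell_i(v).$$
Take expectations, using the independence of the rows and \eqref{eq:ell}, and substitute into \eqref{eq:cont}. The powers of $\rho(v)$ cancel, and $\sum_v\Q(v\in\mathcal C(B_0))\le(k+1)^d$. As $d=o(k)$, we obtain
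$$\sum_{v\in\mathcal M}\E_\Q Z(v)\le\binom nk\binom kd(2k+2)^d(Cn^{-3/10})^{k-d}\le n^{(1/5+o(1))k}.$$
By \eqref{eq:vol}, $\Q(\mathcal E)\le n^{(1/5-1/4+o(1))k}$. Together with \eqref{eq:tilt}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The loose entries}

We now show that a surplus of tight rows would force the certificate to be non-unique by a definite amount. Put $\eta=\exp(-\ln^2n)$.

\begin{lemma}\label{lm:iso}
The following holds with overwhelming probability. If $A$ has more than $|\gamma(A)|$ tight rows, then for some $i$ the set $\{y_i:y\text{ is a certificate}\}$ contains an interval of length $\eta$.
\end{lemma}

\begin{proof}
Let $E_{ij}$ denote the matrix units. The privacy constraints are $\ip{N}{\cdot}\le0$, where $N=E_{ij}-e^\e E_{lj}$ and $i\ne l$. There are fewer than $n^3$ of them.

Fix $N$ and write $H=H^\perp+xN$ with $H^\perp$ orthogonal to $N$. Then $x$ is independent of $H^\perp$ and has a bounded density. Given $H^\perp$, the optimal value is a continuous non-increasing function of $x$. It is at least the maximum of $\ip{H^\perp}{\cdot}$ over the face of $\D$ on which $N$ is tight, so equality holds exactly when $x\ge x_0$, for some $x_0\in[-\infty,\infty]$. If $N$ is tight at $A$, then $x\ge x_0$ and $A$ attains this maximum. Outside an event of probability $O(n^3\eta)$ we then also have $x-n^3\eta\ge x_0$, so that $A$ remains optimal for $H-n^3\eta N$.

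Assume that this holds for every $N$ tight at $A$, and that $\mathcal G$ holds. Let $W$ be the sum of the tight $N$. The utilities for which $A$ is optimal form a convex set, so $A$ is optimal for $H-\eta W$. Let $y$ be a certificate for that utility.

Let $j\in\gamma(A)$. Then $W_{ij}\ge1$ where $a_{ij}=e^\e m_j$, $W_{ij}\le-1$ where $a_{ij}=m_j$, and $W_{ij}=0$ at loose entries. In these three cases, (C2) gives
\begin{equation}\label{eq:margin}
h_{ij}-y_i\ge\eta,\qquad h_{ij}-y_i\le-\eta,\qquad h_{ij}=y_i
\end{equation}
respectively. Also $\sum_ia_{ij}W_{ij}=0$, so (C1) and (C2) give $\sum_ia_{ij}(h_{ij}-y_i)=0$. For $j\notin\gamma(A)$, every constraint on column $j$ is tight and $W_{ij}=-(n-1)\beta$. With $S_j$ computed from $H$, we then have $S_j(y)\le-n(n-1)\beta\eta$.

If there are more than $|\gamma(A)|$ tight rows, they are linearly dependent. Choose $\nu$ supported on them with $\nu^TA=0$ and $\|\nu\|_\infty=1$, and put $y'=y+r\nu$ with $|r|\le\eta$. By \eqref{eq:margin}, $y'$ satisfies (C2) for $H$. Hence
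$$m_jS_j(y')=\sum_ia_{ij}(h_{ij}-y_i')=0\qquad(j\in\gamma(A)).$$
For the other columns, $S_j(y')\le-n(n-1)\beta\eta+ne^\e\eta\le0$. So each such $y'$ is a certificate for $H$, and any $i$ with $|\nu_i|=1$ has the required property.
\end{proof}

A row is very unlikely to solve a subset sum equation for an unstructured vector chosen independently of it. The proof of our second main result removes the dependence of $m$ on one row, so that this observation can be applied.

\begin{theorem}[Loose entries]\label{th:loose}
Fix $\e>0$, let $G$ have independent standard normal entries, and let $A$ maximise $\ip{G}{\cdot}$ on $\D$. With overwhelming probability,
$$|\lambda(A)|=n-|\gamma(A)|.$$
More precisely, $|\gamma(A)|$ rows are tight and every other row has exactly one loose entry.
\end{theorem}

\begin{proof}
Put $U^i_j=\sum_{l\ne i}(h_{lj}-1)_+$. Let $\Omega^i_j$ be the interval of radius $\sqrt n\ln n$ about the conditional mean of $U^i_j$ given $H'$. Let $\mathcal G'$ be the event that $\mathcal G$ and the conclusions of Lemmas~\ref{lm:struct} and~\ref{lm:iso} hold, and that $U^i_j\in\Omega_j^i$ for all $i,j$. By those lemmas and Bernstein's inequality, $\mathcal G'$ has overwhelming probability.

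Fix a row $i$ and a number $u\in(-1,1)$. Let $\mathcal E_{i,u}$ be the event that $\mathcal G'$ holds, some certificate has $y_i=u$, and $\ip{b_i(u)}{m}=1$. We claim that, uniformly in $i$ and $u$,
\begin{equation}\label{eq:claim}
\Prob(\mathcal E_{i,u})\le\rho_0^{1/3}.
\end{equation}

\emph{Step 1: a problem without row $i$.} On the polytope $\{v\ge0:e^{-\e}\le\|v\|_1\le1\}$ define the concave, piecewise linear function
$$\Psi(v)=\sum_{l\ne i}\max\Bigl\{\sum_jh'_{lj}a_j:\ v\le a\le e^\e v,\ \sum_ja_j=1\Bigr\}.$$
For Lebesgue almost every $x\in\R^n$, the function $\Psi(v)+e^\e\ip{x}{v}$ has a unique maximiser. We denote it by $\hat m(x)$ when it is unique.

Put $\Delta_j=e^{-\e}\psi(h_{ij}-u)$. On $\mathcal E_{i,u}$, take a certificate with $y_i=u$. As in Lemma~\ref{lm:cert} and \eqref{eq:split},
$$\Psi(v)+e^\e\ip{U^i+\Delta}{v}\le\sum_{l\ne i}y_l+\sum_jv_jS_j(y)\le\sum_{l\ne i}y_l.$$
The rows of $A$ give equality at $v=m$, because $h'_{lj}-y_l$ and $h_{lj}-y_l$ have the same sign. Let $\mathcal F$ be the $\sigma$-algebra generated by $H'$ and row $i$ of $H$. Given $\mathcal F$, the vector $U^i$ has a density whenever each column has at least two entries above $1$. Hence $m=\hat m(U^i+\Delta)$ almost surely on $\mathcal E_{i,u}$.

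Let $\mathcal B$ be the set of $x$ for which $\hat m(x)$ is defined, is unstructured, has at least $\sqrt n$ non-zero coordinates, and satisfies $\ip{b_i(u)}{\hat m(x)}=1$. This set is determined by $\mathcal F$, and $U^i+\Delta\in\mathcal B$ almost surely on $\mathcal E_{i,u}$. On the other hand, $\hat m(U^i)$ is a function of the rows other than $i$. Applying Lemma~\ref{lm:hal} to row $i$ gives
\begin{equation}\label{eq:indep}
\Prob(U^i\in\mathcal B)\le C\sqrt\mu\,\rho_0+e^{-2\mu\sqrt n}\le\rho_0.
\end{equation}

\emph{Step 2: the cost of the shift $\Delta$.} Condition on $\mathcal F$. We may assume that each $U^i_j$ has at least $cn$ non-zero terms and that $\|\Delta\|_\infty\le2\ln n$, since otherwise $\mathcal G$ fails. Let $f_j$ be the conditional density of $U^i_j$, and put $\bar f_j(x)=f_j(x+\Delta_j)$. By Theorem~\ref{th:llt}, $f_j/\bar f_j=1+\tO(n^{-1/2})$ on $\Omega^i_j$. By Bernstein's inequality, $\bar f_j$ has mass at least $1-1/n$ on $\Omega^i_j$. Therefore
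$$\int_{\Omega^i_j}\frac{f_j^2}{\bar f_j}=\int_{\Omega^i_j}\Bigl(2f_j-\bar f_j+\frac{(f_j-\bar f_j)^2}{\bar f_j}\Bigr)\le1+\tO(1/n).$$
The product of these $n$ integrals is at most $\exp((\ln n)^C)$. With $\Omega=\prod_j\Omega^i_j$, the Cauchy--Schwarz inequality gives
$$\Prob(U^i+\Delta\in\mathcal B,\ U^i\in\Omega\mid\mathcal F)\le\exp((\ln n)^C)\,\Prob(U^i\in\mathcal B\mid\mathcal F)^{1/2}.$$
Taking expectations, and using Jensen's inequality and \eqref{eq:indep}, proves \eqref{eq:claim}.

\emph{Step 3: counting tight rows.} Suppose that $\mathcal G'$ holds and $A$ has more than $|\gamma(A)|$ tight rows. Lemma~\ref{lm:iso} provides a row $i$ and an interval of values of $y_i$ of length $\eta$, necessarily inside $(-1,1)$. By Lemma~\ref{lm:quant}, $\mathcal E_{i,u}$ holds for every $u$ in the interior of this interval. By Fubini's theorem and Markov's inequality, this situation has probability at most
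$$\frac1\eta\sum_i\int_{-1}^1\Prob(\mathcal E_{i,u})\,du\le2n\exp\bigl(\ln^2n-\tfrac13n^{1/20}\bigr).$$
So, with overwhelming probability, at least $n-|\gamma(A)|$ rows contain a loose entry. As $|\gamma(A)|\ge2$, inequality \eqref{eq:hlm} allows at most $n-|\gamma(A)|$ loose entries in all. The theorem follows.
\end{proof}

\section{Discussion}\label{sc:disc}

\begin{description}
\item[The characterised extreme points:] The \emph{external angle} of an extreme point is the fraction of unit vectors in $\R^{n\times n}$ for which it is optimal. These angles sum to $1$. Since $G$ has a uniformly distributed direction, Theorems~\ref{th:cols} and~\ref{th:loose} have the following geometric consequence.

\begin{corollary}
Fix $\e>0$ and $K>0$. The extreme points of $\D$ for which $|\lambda(A)|\ne n-|\gamma(A)|$ have total external angle $O(n^{-K})$. So do the extreme points characterised in \cite{HLM}, namely those with $1$, $2$ or $n$ non-zero columns or with no loose entries.
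\end{corollary}

In particular, \eqref{eq:hlm} cannot be improved, even by $1$, on any set of utility directions whose measure is at least a fixed power of $1/n$, once $n$ is large.

\item[Staircase mechanisms:] Theorem~\ref{th:loose} is consistent with \cite{KOV}. Give a column $x$ the sublinear value $\max_j\sum_ig_{ij}x_i$. Some staircase mechanism maximises the total value of its columns, and $A$ is obtained from it by assigning each column to its best $j$ and adding the columns assigned to the same $j$. The loose entries arise in this last step.

\item[The constant:] For $e^\e=2$ one finds $z\approx0.276$ and $c_\e\approx0.44$. As $\e\to0$ we have $z\to0$ and $c_\e\sim\e\sqrt{\pi/8}$.

\item[Scope:] Our theorems are asymptotic in $n$ with $\e$ fixed, and they concern utilities without special structure. Structured utilities can behave differently: the trace, for example, is maximised by randomised response, which has $n$ non-zero columns. We also make no claim about how much utility is lost by using only the extreme points characterised in \cite{HLM}.
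\end{description}

\section{Conclusion}\label{sc:conc}

For fixed $\e>0$ and large $n$, a Gaussian linear utility is maximised, with overwhelming probability, by a mechanism that uses about $c_\e\sqrt{n\ln n}$ of its $n$ outputs and has as many loose entries as \eqref{eq:hlm} permits. It would be interesting to let $\e$ vary with $n$, and to replace the normal distribution by others. A further question concerns rectangular mechanisms: how large must the number of inputs be, relative to the number of outputs, before the loose entries of the optimum disappear?

\end{document}
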